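# The Optimum Either Holds or Leaves: Shortening and Correcting the Threshold Theorem for the Switching Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of *The Agent Loop Is a Routing Decision* (Anonymous, 2026) says that a threshold rule for downgrading among $K$ ordered model tiers is $(1+\sqrt{1+\kappa})\rho$-competitive for every $K$. That statement is false for $K\ge3$, so we do not prove it as printed. On a three-tier session with $\rho=\kappa=1$ the ratio is $3.41$, against a claimed $1+\sqrt2$. One term is missing: the tax for climbing through tiers that a downgrade skipped. We prove the theorem with this term restored, by one short charging argument that treats every $K$ and every cache retention at once. It gives the printed constant whenever the term vanishes, in particular for two tiers, and the printed $2\rho$ for every $K$ when $\kappa=0$. In general it gives the $K$-independent ratio $(1+\kappa+\sqrt{1+\kappa})\rho$, which is tight for the rule at $\rho=1$ and integer $\kappa$. We also prove the printed lower bound on explicit price sheets, and show that on eight tiers no deterministic rule attains the printed constant.

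## 1 Introduction

A router serves each step of an agent loop with a model at least as capable as the step requires. When the requirement falls, the router can keep the dearer model and pay rent, or move down and pay to rebuild a prompt cache. Anonymous (2026), called *the source* below, analyses the rule that moves down once the rent reaches $\sqrt{1+\kappa}$ times the rebuild tax. Here $\kappa$ bounds the taxes of the climb back, and $\rho$ bounds the growth of the tax while the rule waits.

**Hold or leave.** Take an interval in which the rule waits at tier $h$. If the optimum stays at $h$ or above, it pays the rent of the whole interval. If it leaves, it pays a tax to leave and later pays at least as much as the rule to re-enter $h$. The rule's cost for waiting, dropping and re-entering is within $(1+\sqrt{1+\kappa})\rho$ of either amount. Summing over intervals completes the argument.

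**Skipped tiers.** The comparison covers the upgrade into $h$, but not upgrades into tiers below $h$. The optimum may drop to an intermediate tier and wait there, while the rule drops past that tier and then pays to enter it. The printed statement omits this cost.

**Contributions.** Table 1 gives the status of each part of the source's theorem.

*Table 1: Claims of the source's Theorem 1 and their status.*

| claim | status | where |
|---|---|---|
| Ratio $(1+\sqrt{1+\kappa})\rho$ for two tiers and every retention $q$ | proved | Thm. 1 |
| Ratio $2\rho$ at $\kappa=0$, for every $K$ and $q$ | proved | Thm. 1 |
| A ratio independent of $K$ | proved, with constant $(1+\kappa+\sqrt{1+\kappa})\rho$ | Thm. 1 |
| Ratio $(1+\sqrt{1+\kappa})\rho$ for $K\ge3$ | false in general; proved when the optimum also pays the skipped-tier taxes | Props. 1, 2; Thm. 1 |
| No smaller deterministic constant | proved, at each $q\ge1-\kappa$ | Thm. 2 |

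## 2 Related Work

**The source's proof.** The only earlier argument we know is in App. M.2 of the source. It solves a two-tier game in three cases, each split again by the optimum's choice. It then passes to $K$ tiers through a three-part decomposition lemma and an argument that caches do not couple episodes. The rule, the episodes, the estimate for the price of leaving a tier and the two-ending adversary of Thm. 2 all come from there, and we reprove what we use. Our proof compares the two schedules directly on disjoint sets of steps. It needs no auxiliary game and no reduction from $K$ tiers to two, and it lets the requirement vary within an episode.

**Online algorithms.** Charging a purchase to the rent that preceded it is the ski-rental argument of Karlin et al. (1988). Lu & Chen (2011) reduce server provisioning to ski rental by last-in, first-out matching, and we assign upgrades to drops in the same way. Their switching costs add over servers, so skipping a level saves nothing. Augustine et al. (2008) treat power-down with non-additive costs, where every request calls for the top state. Prop. 2 uses widely separated rents, as lower bounds for multislope ski rental do (see Meng, 2026), together with the count from the folklore two-egg puzzle.

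## 3 The Switching Tax and the Threshold Policy

**Billing.** Tiers $1,\dots,K$ have non-negative cache-read, cache-write and output prices $p^{\rm cr}_m,p^{\rm cw}_m,p^{\rm out}_m$, each non-decreasing in $m$, with $a_m=p^{\rm cw}_m-p^{\rm cr}_m\ge0$. Step $t$ reveals a requirement $\ell_t$ and token counts $g_t,o_t\ge0$, and the context grows to $c_t=c_{t-1}+g_t$. A warm call to tier $m$ costs

$$f_t(m)=p^{\rm cr}_m c_{t-1}+p^{\rm cw}_m g_t+p^{\rm out}_m o_t .$$

Switching into $m$ adds the tax

$$a_m\big(c_{t-1}-q\,c_{\rm seen}(m)\big). \tag{1}$$

Here $q\in[0,1]$ is the retention, and $c_{\rm seen}(m)=c_u$ for the last earlier step $u$ served by $m$, or $0$ if there is none. The *excess* of step $t$ is its bill minus $f_t(\ell_t)$.

**Dynamics.** A schedule $y$ starts from a dummy tier $y_0=0$, meets every requirement, and moves up only as far as it is forced:

$$\ell_t\le y_t\le\max(y_{t-1},\ell_t). \tag{2}$$

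Every step then has non-negative excess. OPT is the least total excess of such a schedule, which is the benchmark in the source's theorem. The source's appendix admits more schedules, and App. B treats that version. As in the source, competitive ratios carry no additive constant.

**The policy.** Put $s=\sqrt{1+\kappa}$ with $\kappa\ge0$. The threshold policy $x$ sets $x_t=\ell_t$ whenever $\ell_t\ge x_{t-1}$. Any other step is a *decision step*, with held tier $h=x_{t-1}$ and rent $f_t(h)-f_t(\ell_t)$. Let $R_t$ be the rent accumulated since the policy last ran at the requirement, step $t$ included. Let $D_t$ be its tax for switching to $\ell_t$. The policy holds $h$ if $R_t<sD_t$ and otherwise drops to $\ell_t$. Its total excess is ALG.

An *episode* is a maximal interval $I=[t_0,\tau]$ of decision steps with the same held tier $h$. A drop can occur only at $\tau$. Also $\ell_{t_0-1}=h$, since otherwise step $t_0-1$ would be a hold in the same episode.

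**Three kinds of upgrade.** Suppose the policy upgrades to $m$. If it has never been at a tier $\ge m$, the upgrade is a *record*. Otherwise let $\tau-1$ be the last earlier step at which it was. Then $\tau$ is a drop from some $h\ge m$, and we assign the upgrade to the episode ending at $\tau$. It is a *return* if $m=h$ and a *skipped-tier upgrade* if $m<h$. An episode has at most one return, and the requirement stays below $h$ from $t_0$ until that return.

## 4 Guarantees and Their Limits

**Setting.** For an episode $I$, let $\bar c=c_u$ for the last step $u<t_0$ with $\ell_u<h$, or $0$ if there is none. No schedule enters the episode with a longer prefix cached below $h$. Put

$$D^{\min}=\min_{t\in I}\ a_{\ell_t}(c_{t-1}-q\bar c).$$

After a drop, let $U$ be the policy's total tax for upgrades into tiers $\le h$, until the requirement next reaches at least $h$ or the session ends. The hypotheses are that $\rho\ge1$ and that, in every episode,

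$$D_t\le\rho D^{\min}\ \text{ for all }t\in I,\qquad U\le\kappa D_\tau\ \text{ if $\tau$ is a drop}. \tag{H}$$

The source's proof takes the requirement to be constant on $I$, and the first condition is then exactly its $D_\tau\le\rho D^{\min}_{t_0}$. We apply the second condition also when the session ends before a return. This adds nothing for $K=2$, and by Prop. 1 no $K$-independent bound holds without it.

Let $S$ be the policy's total tax on skipped-tier upgrades. Let $S^*\ge0$ be the excess of an optimal schedule on those same steps.

**Theorem 1 (Threshold guarantee).** *Under (H), for every $K$ and every $q$,*

$$\mathrm{ALG}-S\ \le\ (1+\sqrt{1+\kappa})\,\rho\,(\mathrm{OPT}-S^*),\qquad S\le\kappa\rho\,\mathrm{OPT}.$$

*Hence the ratio $\mathrm{ALG}/\mathrm{OPT}$ is at most:*

1. *$(1+\sqrt{1+\kappa})\rho$ whenever $S\le S^*$, in particular for $K=2$, where $S=0$;*
2. *$2\rho$ for every $K$ when $\kappa=0$;*
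3. *$(1+\kappa+\sqrt{1+\kappa})\rho$ for every $K$ and $\kappa$.*

**Theorem 2 (Lower bound).** *Let $\kappa\ge1-q$ and $C<1+\sqrt{1+\kappa}$. There is a two-tier price sheet on which no deterministic online policy obeying Eq. 2 is $C$-competitive over the sessions satisfying (H) with $\rho=1$. For $q<1$ the policy need not obey Eq. 2.*

Every $\kappa\ge0$ is covered at some $q$, so no smaller constant is valid for all $q$. We make no claim at a fixed $q<1-\kappa$, and the source's game does not exist there. That game has constant context $c$ and a per-step rent $\pi$ that is negligible against the downgrade tax $D\le a_1c$. Monotone prices give $\pi\ge(a_1-a_2)c$, and so $U=(1-q)a_2c\ge(1-q)(D-\pi)$.

**Proposition 1 (The extra term is necessary).** *Let $k\ge1$ be an integer and $\varepsilon>0$. For every $q$ and $\kappa$ there is a session on $k+2$ tiers with*

$$\mathrm{ALG}/\mathrm{OPT}\ \ge\ 1+\sqrt{1+\kappa}+k-\varepsilon .$$

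*It satisfies (H) with $\rho=1$ whenever $\kappa\ge k$. At $q=1$ it can be made to end with a return to the held tier.*

Taking $k=\kappa=q=1$ refutes the printed theorem. Taking $k=\kappa$ shows that part 3 of Thm. 1 is tight.

The error is in case (c) of the source's proof. It deduces $U^{\rm OPT}_e\ge U_e$ by comparing the prefixes cached at $h$, although $U_e$ also includes upgrades into other tiers. The source reports no violation on random three-tier instances. We have not rerun that test; the example in App. A.3 can be billed by hand.

Changing the threshold or the landing tier does not restore the printed constant.

**Proposition 2 (No other rule attains it).** *For every $q$ and every $C<4$ there is an eight-tier price sheet on which no deterministic online policy obeying Eq. 2 is $C$-competitive over the sessions satisfying (H) with $\rho=1$ and $\kappa=6$.*

The printed constant for these parameters is $1+\sqrt7<3.65$.

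## 5 Conclusion

The guarantee follows from asking, once per episode, whether the optimum leaves the held tier. This accounts for all of the policy's cost, at the source's constant, except upgrades into skipped tiers. Those add at most $\kappa\rho$ to the ratio, and the addition cannot be removed.

## AI use statement

This paper was written by an AI model. The proofs use no computation and have not been machine-checked.

## References

Anonymous. The agent loop is a routing decision: Measuring the switching tax in multi-turn LLM routing. Submission to ICLR 2027, 2026.

John Augustine, Sandy Irani, and Chaitanya Swamy. Optimal power-down strategies. *SIAM Journal on Computing*, 37(5):1499–1516, 2008.

Anna R. Karlin, Mark S. Manasse, Larry Rudolph, and Daniel D. Sleator. Competitive snoopy caching. *Algorithmica*, 3:79–119, 1988.

Tan Lu and Minghua Chen. Simple and effective dynamic provisioning for power-proportional data centers. arXiv:1112.0442, 2011.

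Tylor Meng. Multislope ski rental: The deterministic ratio tends to 4, and how fast. arXiv:2612.13287, 2026.

## A Proofs

### A.1 Theorem 1: hold or leave

Let $y$ be an optimal schedule. A *block* is an episode $I=[t_0,\tau]$ together with its return step $e$, if it has one. Blocks are disjoint. Fix a block, and let $A$ and $B$ be the excesses of $x$ and $y$ on it. Write $R=R_\tau$, and let $W$ be the policy's return tax, or $0$ if there is no return.

**The policy.** We have

$$A\le(1+s)R\qquad\text{and}\qquad A\le(1+s)\rho D^{\min}+W. \tag{3}$$

For the first bound, $A=R$ if there is no drop. If there is one, then $sD_\tau\le R$, so $A\le R+(1+\kappa)D_\tau=R+s^2D_\tau\le(1+s)R$. For the second, the rent actually paid stays below a threshold $sD_t\le s\rho D^{\min}$, and a drop costs at most $\rho D^{\min}$.

**The optimum.** We have

$$B\ge R\qquad\text{or}\qquad B\ge D^{\min}+W. \tag{4}$$

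If $y\ge h$ throughout $I$, then $B\ge R$ because prices are monotone. Otherwise let $\sigma$ be the first step of $I$ with $m=y_\sigma<h$. This step is a switch, since $y_{t_0-1}\ge\ell_{t_0-1}=h$. Any earlier call to $m$ came before $t_0$, at a step with requirement below $h$, so $c_{\rm seen}(m)\le\bar c$. The bill at $\sigma$ is therefore at least

$$p^{\rm cr}_m\,q\bar c+p^{\rm cw}_m(c_\sigma-q\bar c)+p^{\rm out}_m o_\sigma\ \ge\ f_\sigma(\ell_\sigma)+D^{\min},$$

where the inequality lowers $m$ to $\ell_\sigma$. If there is a return, Eq. 2 keeps $y$ below $h$ on $[\sigma,e)$ and puts it at $h$ at step $e$. Its last call to $h$ was no later than the policy's, at $\tau-1$. By Eq. 1 it pays at least $W$ at $e$.

**Summing.** Eqs. 3 and 4 give $A\le(1+s)\rho B$. At a record, Eq. 2 makes both schedules enter the same tier for the first time, so their excesses agree. Every other step outside the blocks is a skipped-tier upgrade or has zero excess for the policy. Summing over all steps except the skipped-tier upgrades proves the first inequality.

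For the second, an episode that ends in a drop has $R\ge D_\tau$ and $\rho D^{\min}\ge D_\tau$, so $D_\tau\le\rho B$ by Eq. 4. Its skipped-tier taxes total at most $U\le\kappa\rho B$. Now sum over episodes. ∎

### A.2 Theorem 2: two endings

In this and all later examples, prices are listed as $(p^{\rm cr},p^{\rm cw},p^{\rm out})$. We take $c_0=0$, $g_1=1$ and $o_t=1$, with $g_t=0$ for $t>1$ unless stated otherwise. Step 1 has zero excess.

We may assume $C\ge1$. If $q<1$, put $b=\kappa/(1-q)\ge1$ and $\gamma=0$. If $q=1$, put $b=1$ and $\gamma=\kappa$. Price the two tiers at $(0,1,0)$ and $(0,b,\varepsilon)$.

Request tier 2 once and then tier 1 repeatedly. Dropping at once costs $1$, so a $C$-competitive policy must eventually drop. Let $X$ be the rent it has paid by then. Consider two endings.

- *Stop.* Then $X+1\le C$.
- *Request tier 1 once more, adding $\gamma$ tokens, and then tier 2.* The policy pays $b(1+\gamma-q)=\kappa$ to return. Holding throughout costs $X+2\varepsilon$, because $(b-1)\gamma=0$. Hence $X+1+\kappa\le C(X+2\varepsilon)$.

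When $q<1$, returning one step early also costs $\kappa$, so Eq. 2 is not needed. Both sessions satisfy (H) with $\rho=1$, since $D_t=D^{\min}=1$ and a return costs $\kappa$. Combining the two inequalities,

$$1+\kappa-2C\varepsilon\le(C-1)X\le(C-1)^2 .$$

This is false for small $\varepsilon$. ∎

### A.3 Proposition 1: the counterexample

Let $K=k+2$. Price tiers $1,\dots,K-1$ at $(0,1,0)$ and tier $K$ at $(0,1,\varepsilon)$. With $n=\lceil s/\varepsilon\rceil$, request

$$K,\ \underbrace{1,\dots,1}_{n},\ 2,\ 3,\ \dots,\ K-1 .$$

After step 1, every first visit has tax $1$. The policy pays rent $(n-1)\varepsilon\ge s-\varepsilon$, drops to tier 1, and then makes $k$ first visits. So $\mathrm{ALG}\ge s-\varepsilon+1+k$. Its only episode has $D_t=D^{\min}=1$ and $U=k$.

The schedule $K,K-1,\dots,K-1$ obeys Eq. 2 and has excess $1$. At $q=1$, a final request for $K$ adds no excess to either schedule. ∎

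**Numerical instance.** Take $k=\kappa=q=1$ and $\varepsilon=0.01$. The excesses are as follows.

| requirement | 3 | 1 (141 steps) | 1 | 2 | 3 | total |
|---|---|---|---|---|---|---|
| policy's tier | 3 | 3 | 1 | 2 | 3 | |
| excess | 0 | 1.41 | 1 | 1 | 0 | **3.41** |
| benchmark's tier | 3 | 2 | 2 | 2 | 3 | |
| excess | 0 | 1 | 0 | 0 | 0 | **1** |

**Robustness.** Ties and zero prices are inessential. Adding $\delta m$ to all three prices of tier $m$ preserves every tax and, for small $\delta>0$, the drop time. Both totals then change by $O(\delta)$.

Sessions that end in a return violate the printed bound at every $q$. Take $k=3$ and $\kappa=4-q$, and append a request for $K$. The ratio is at least $(s(1+s)-\varepsilon)/(2-q)$. This exceeds $1+s$ for small $\varepsilon$, because $s=\sqrt{5-q}>2-q$.

### A.4 Proposition 2: eight tiers

Choose $\varepsilon\in(0,1)$ with $C(1+11\varepsilon)<4$. Price tier $m$ at $(0,1,r_m)$, where $r_1=0$ and $r_m=\varepsilon^{9-m}$ for $m\ge2$. Each session below requests tier 8 and then a non-decreasing sequence in $\{1,\dots,7\}$. It therefore satisfies (H) with $\rho=1$ and $\kappa=6$.

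On the requests $8,1,1,\dots$ we have $\mathrm{OPT}\le1$. A $C$-competitive policy thus never accumulates more than $C$, and so it descends through tiers $8=h_0>h_1>\dots>h_n=1$.

Immediately after its $i$-th drop, request $h_i+1,\dots,h_{i-1}-1$ and stop. This list may be empty. The policy pays for $i+(h_{i-1}-h_i-1)$ first visits.

Compare the schedule that stays at $h_{i-1}-1$ from step 2 onward. It pays one tax. Before the $i$-th drop its rent is at most $\varepsilon$ times the policy's, hence at most $4\varepsilon$. At most seven steps remain, each with rent at most $\varepsilon$. So $\mathrm{OPT}\le1+11\varepsilon$.

The number of first visits is therefore below 4, which gives $h_{i-1}-h_i\le4-i$. The whole descent is then at most $3+2+1=6$ tiers, but it must be 7. ∎

## B The running-maximum benchmark

The source's appendix compares with all schedules satisfying $\ell_t\le y_t\le\max_{u\le t}\ell_u$. Such a schedule may return before it is forced to. Let $\mathrm{OPT}^+$ be the least excess among them.

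**Proposition 3.** *Assume (H).*

1. *For every $K$, $\mathrm{ALG}\le(1+\kappa+s)\rho\,\mathrm{OPT}^+$.*
2. *For $K=2$, $\mathrm{ALG}\le(1+s)\rho\,\mathrm{OPT}^+$, provided $\rho$ bounds the growth of the tax through each return step $e$, that is, $D_\tau+a_1(c_{e-1}-c_{\tau-1})\le\rho D^{\min}$.*
3. *Part 2 is false without this proviso.*

*Proof.* (1) In App. A.1, the treatment of records and the bound $B\ge\min(R,D^{\min})$ remain valid. Charge each episode with all the upgrades assigned to it. The estimates behind Eq. 3 bound this charge by $(1+s)R$ and by $(1+s+\kappa)\rho D^{\min}$. Now sum.

(2) Only the case in which $y$ leaves at $\sigma$ and $W>0$ needs a new argument. There (H) forces $a_1>0$. Extend the block to $[t_0,e]$, which for $K=2$ keeps blocks disjoint and leaves $A$ unchanged. Let $B'$ be the excess of $y$ on $(\sigma,e]$, so that $B\ge D^{\min}+B'$. With $G=c_{e-1}-c_{\tau-1}$,

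$$W=a_2(1-q)c_{\tau-1}+a_2G .$$

From (H) we get $c_{\tau-1}-q\bar c\le\rho(c_{t_0-1}-q\bar c)$, and hence $c_{\tau-1}\le\rho c_{t_0-1}$. The schedule $y$ re-enters tier 2 in $(\sigma,e]$ at a tax of at least $a_2(1-q)c_{t_0-1}$. So the first term of $W$ is at most $\rho B'$.

Now consider the $G$ tokens added in steps $\tau,\dots,e-1$. A token added while $y$ is at tier 1 contributes $a_2$ to its next entry tax. A token added while $y$ is at tier 2 contributes rent $p^{\rm cw}_2-p^{\rm cw}_1\ge a_2-a_1$. So $a_2G\le B'+a_1G$. Using the proviso and $1+\rho\le(1+s)\rho$,

$$A\le s\rho D^{\min}+(D_\tau+a_1G)+(1+\rho)B'\le(1+s)\rho\,(D^{\min}+B').$$

(3) Take $q=\kappa=1$ and prices $(0,1,0)$ and $(0,1,0.01)$. Request tier 2, then tier 1 for 143 steps, then tier 2, and let the last tier-1 step add one token. Then (H) holds with $\rho=1$, and the policy pays $1.41+1+1=3.41$. The schedule that drops at once and returns one step early pays $1.01$. The ratio exceeds $1+\sqrt2$. ∎
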